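\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=3cm]{geometry}

\newcommand{\I}{\mathrm{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\po}{\pi_{\circ}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The volume under the ROC surface when verification depends on latent severity: identification and rates in an ordinal model with unknown link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental variable corrections for nonignorable verification bias assume that verification depends on the disease only through its class. When the classes are ordered stages, verification may instead follow the underlying severity, which is not observed even in verified subjects. We study this situation in a three-class ordinal regression model that is linear in one continuous instrument, with the link and the verification function both unknown. Suppose that the instrument has full support, or that the link is known to be analytic. We prove that the volume under the ROC surface (VUS) is identified if the verification probability is, up to class-specific factors, a positive log-concave function of severity. This covers logit, probit, log-log and complementary log-log verification. Log-concavity can be replaced by absolute continuity and bounded variation, for almost every position of the upper cut point. In the log-concave case, under full support and bounds on tails and smoothness, an imputation estimator based on nonparametric maximum likelihood is consistent. Its error is of order $(\log n)^{-2}$ over links that, like the logit, have a characteristic function decaying at most exponentially, and no estimator has a better rate over this class.
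\end{abstract}

\noindent{\small{\sc Key words:} Diagnostic test; Instrumental variable; Latent variable; Log-concavity; Minimax rate; Nonignorable missing data mechanism; Verification bias.}

\section{Introduction and background}
\label{sec:intro}
A diagnostic test that has to separate three ordered disease states is commonly summarised by the volume under its ROC surface (VUS). This is the probability that the test ranks correctly three subjects, one drawn from each state \citep{nakas}. The states are ascertained by a gold standard, which often only some subjects receive. If the choice of those subjects is related to the disease in ways that the recorded variables do not explain, the verification mechanism is nonignorable (NI), and the VUS cannot be recovered without further assumptions.

For three classes, \citet{toduc} corrected for NI verification with a fully parametric likelihood. \citet{to} replaced it by a mean score equation and an instrumental variable, following \citet{wang} and \citet{riddles}. They noted that their estimators are sensitive to the working models, and left the semiparametric case open. For two classes, \citet{hu} showed that logistic models need no instrument. In the general missing data literature, \citet{dh} and \citet{li} obtained nonparametric identification from an instrument.

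Let $T$ be the result of a continuous test, $\mathcal{D}=(D_1,D_2,D_3)^\top$ the vector of class indicators and $\theta_k=\Pr(D_k=1)$. The VUS is
\[
\mu=\frac{\E\{\I(T_i<T_\ell<T_r)D_{1i}D_{2\ell}D_{3r}\}}{\theta_1\theta_2\theta_3},
\]
where $i,\ell,r$ are different subjects. The class is observed when $V=1$ and missing when $V=0$. The covariates are split into an instrument $Z$ and a remaining vector $\mathbf{A}_1$, and we write $\W=(T,\mathbf{A}_1^\top)^\top$. The instrumental variable methods just mentioned rest on the condition
\begin{equation}
\Pr(V=1\mid \W,Z,\mathcal{D})=\Pr(V=1\mid \W,\mathcal{D}).
\label{eq:iv}
\end{equation}

For ordered classes, this condition raises three difficulties. Firstly, the classes are intervals on a scale of severity. In the ovarian cancer study analysed by \citet{to} they are benign disease, stages I--II and stages III--IV. If the sicker patients within a class are verified more often, an instrument related to severity will in general violate (\ref{eq:iv}). Secondly, we cannot simply put severity in the place of $\mathcal{D}$. The results above need the outcome to be observed when $V=1$, whereas the gold standard reports only the class. Finally, the usual ways of handling a latent variable ask for more. They assume jointly normal errors \citep{heckman,peress,laffers}, or a variable that moves selection but not disease, or two conditionally independent proxies \citep{miao}.

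In this paper we show that the ordering of the classes can replace such requirements. We assume an ordinal regression model, linear in $Z$, with an unknown link, and we let verification depend on the latent severity through an unknown function. The instrument must have full support, unless the link is known to be analytic. We obtain the following results.
\begin{enumerate}[(i)]
\item With three classes, the link, the verification function and the VUS are identified if verification is positive and log-concave in severity, up to class-specific factors. Under mild regularity and no shape restriction, they are identified for almost every position of the upper cut point (Theorem \ref{th:three}).
\item With two classes, log-concavity is still sufficient, provided that the characteristic function of the link vanishes on no interval (Theorem \ref{th:two}). Without log-concavity, identification can fail on an open set of verification functions and cut points (Section \ref{sec:ex}).
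\item In the three-class log-concave case, under full support and bounds on tails and smoothness, nonparametric maximum likelihood gives a consistent VUS estimator. It attains the minimax rate $(\log n)^{-2}$ over a class of links that contains the logit (Theorems \ref{th:upper} and \ref{th:lower}).
\end{enumerate}

Several of our tools come from other fields. A regressor with large support is a standard device for tracing out an unknown link \citep{lewbel}. Removing a common convolution factor by cross-multiplication, under a condition of no common zeros, is the basis of multichannel blind deconvolution \citep{xu}. The closest statistical results known to us concern measurement error. \citet{pei} use the same cross-multiplication for a bounded discrete variable whose side of a threshold is observed, and \citet{gassiat} use a condition on zeros to deconvolve light-tailed multivariate signals. Our use of Liouville's theorem is that of the Wiener--Hopf method \citep{noble}, and we locate zeros by the Enestr\"om--Kakeya argument, in the continuous form of \citet{polya}.

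The rest of the paper has the following plan. Section \ref{sec:2} gives the model, the identification results and the estimator. Section \ref{sec:3} deals with rates of convergence, Section \ref{sec:ex} with examples, and Section \ref{sec:concl} with limitations. Technical lemmas are proved in the Appendix.

\section{The proposal}
\label{sec:2}
\subsection{The model}
Let $S$ be a latent severity, and let $D_k=\I(S\in I_k)$, where
\[
I_1=(-\infty,0],\qquad I_2=(0,c],\qquad I_3=(c,\infty),
\]
for an unknown $c>0$. We observe $n$ independent copies of $(\W,Z,V,V\mathcal{D})$ and assume that
\begin{enumerate}[(C1)]
\item $S=Z+\varepsilon$, where $\varepsilon$ is independent of $Z$ given $\W$, and
\[
\Pr(V=1\mid \W,Z,S)=\pi(S,\W),
\]
where $\pi(\cdot,w)$ has bounded variation;
\item given $\W=w$, $Z$ has a density $g(\cdot\mid w)$ that is positive on $\R$.
\end{enumerate}
The sign of $Z$ is chosen so that severity increases with it. Its unit coefficient and the cut point $0$ fix the scale and origin of $S$. We call the distribution function $F(\cdot\mid w)$ of $\varepsilon$ the link, and denote its characteristic function by $\varphi(\cdot\mid w)$. The link is unrestricted, so it absorbs any effect of $T$ and $\mathbf{A}_1$ on the disease. Ordered logit and ordered probit models are special cases.

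For identification, (C2) can be replaced by
\begin{enumerate}
\item[(C2$'$)] $g(\cdot\mid w)$ is positive on some interval, and $F(\cdot\mid w)$ has a density $f$ that extends analytically to a strip, with $\int\sup_{|y|<y_0}|f(u+iy)|\,du<\infty$ for some $y_0>0$.
\end{enumerate}
We say that $(c,F,\pi)$ is \emph{identified} if every triple that satisfies (C1) and the same one of (C2), (C2$'$), and gives the same law of the observed data, coincides with it up to null sets. The law of $(T,\mathcal{D})$, and so the whole ROC surface, is then determined.

The true verification function is written as
\begin{equation}
\pi(s,w)=\lambda_k(w)\,\po(s,w),\qquad s\in I_k,\quad \lambda_k(w)>0.
\label{eq:pi}
\end{equation}
The case $\po\equiv1$ gives (\ref{eq:iv}). The factor $\po$ describes selection within classes. Competing triples need not satisfy any of the conditions that we place on $\po$.

Fix $w$ and drop it from the notation. Let $\nu$ be the law of $-\varepsilon$, and let $a_k=\pi1_{I_k}$. Then
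\begin{equation}
\begin{aligned}
\rho_k(z)&=\Pr(D_k=1\mid Z=z)=(1_{I_k}*\nu)(z),\\
r_k(z)&=\Pr(V=1,D_k=1\mid Z=z)=(a_k*\nu)(z).
\end{aligned}
\label{eq:r}
\end{equation}
The data determine the $r_k$, and we need the $\rho_k$. Put $L_k(p)=\int a_k(s)e^{-ps}ds$. The function $L_2$ is entire, $L_3$ is analytic for $\re p>0$, and $L_1$ is analytic for $\re p<0$. Since $pL_k(p)$ is the transform of the finite measure $da_k$, both $L_1$ and $L_3$ extend continuously to the imaginary axis, apart from the origin. The Fourier transform of $dr_k$ is $i\omega L_k(i\omega)\varphi(\omega)$.

\subsection{Identification}
\begin{theorem}
\label{th:three}
Suppose that (C1), (\ref{eq:pi}) and either (C2) or (C2$'$) hold.
\begin{enumerate}[(a)]
\item If each $\po(\cdot,w)$ is continuous, log-concave and positive at $0$ and $c$, then $(c,F,\pi)$ and $\mu$ are identified.
\item If each $\po(\cdot,w)$ is positive, absolutely continuous and of bounded variation, the same holds for all $c$ outside a Lebesgue null set. This set depends only on $\po$ and the law of $\W$.
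\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:lc} and \ref{lem:gen}, in both cases the following holds for almost every $w$:
\begin{equation}
\begin{aligned}
&L_2 \text{ and } L_3 \text{ have no common zero in } \{\re p\ge0,\ p\ne0\},\\
&L_2 \text{ and } L_1 \text{ have no common zero in } \{\re p\le0,\ p\ne0\}.
\end{aligned}
\label{eq:N}
\end{equation}
Apart from (\ref{eq:N}), we use only that $\pi$ is absolutely continuous within each class and has positive one-sided limits at the cut points.

Let a tilde mark a second triple with the same observed law. For almost every $w$ we have $r_k=\tilde r_k$ almost everywhere on $\R$. Under (C2$'$) this follows because both functions are real analytic. Hence
\[
L_k(i\omega)\varphi(\omega)=\tilde L_k(i\omega)\tilde\varphi(\omega),\qquad \omega\ne0,\quad k=1,2,3.
\]
As $\varphi\neq0$ near the origin, we get
\begin{equation}
L_k\tilde L_2=\tilde L_kL_2,\qquad k=1,3,
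\label{eq:cross}
\end{equation}
on a segment of the imaginary axis. The functions $L_2$ and $\tilde L_2$ are entire. By the reflection principle, (\ref{eq:cross}) therefore holds in the whole half-plane in which $L_k$ is analytic.

Consider the meromorphic function $R=\tilde L_2/L_2$. It has no pole at the origin, since $L_2(0)>0$. Let $p_0$ be a zero of $L_2$ with $\re p_0\ge0$. By (\ref{eq:N}) and (\ref{eq:cross}), $R=\tilde L_3/L_3$ stays bounded as $p\to p_0$ within the right half-plane, so $p_0$ is not a pole. Zeros with $\re p_0\le 0$ are handled with $L_1$. Thus $R$ is entire.

By the Riemann--Lebesgue lemma,
\[
-pL_1(p)=\pi(0-)-\int_{-\infty}^0\pi'(s)e^{-ps}ds\longrightarrow\pi(0-)>0
\]
uniformly as $|p|\to\infty$ in $\re p\le0$. Since $p\tilde L_1$ is bounded there, so is $R$. In the same way $pe^{pc}L_3(p)\to\pi(c+)>0$ in $\re p\ge0$, so that $|R(p)|\le Ce^{c|p|}$ in that half-plane. On the positive real axis, $pL_2(p)\to\pi(0+)>0$ and $0\le p\tilde L_2(p)\le1$, so $R$ is bounded on this axis. The Phragm\'en--Lindel\"of principle, applied to the two right quadrants, shows that $R$ is bounded. It is therefore constant.

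The constant is $1$, because $L_2(0)=\int r_2=\tilde L_2(0)$. By (\ref{eq:cross}), $\tilde a_k=a_k$ for every $k$. Since $a_2>0$ just below $c$ and $a_3>0$ just above it, $\tilde c=c$. Finally, $L_2(i\omega)\{\varphi(\omega)-\tilde\varphi(\omega)\}=0$ and the zeros of $L_2$ are isolated, so $\tilde F=F$.
\end{proof}

Note that, under (C2), the theorem places no condition on the link. It also shows how restrictive (\ref{eq:iv}) is. If (\ref{eq:iv}) holds, then each $r_k$ is proportional to $\rho_k$, so a verification function constant on each class reproduces the observed law. Under the assumptions of the theorem, $\pi$ must be that function. Any dependence on severity within a class therefore invalidates (\ref{eq:iv}).

The proof used the boundedness of the middle class. With two classes, the nonnegativity of the competing verification function can take over this role.

\begin{theorem}
\label{th:two}
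Consider the same model with only two classes, $(-\infty,0]$ and $(0,\infty)$. Suppose that (C1), (\ref{eq:pi}) and either (C2) or (C2$'$) hold. Suppose also that each $\po(\cdot,w)$ is continuous, log-concave and positive at $0$, and that $\varphi(\cdot\mid w)$ vanishes on no interval. Then $(F,\pi)$, and hence the ROC curve of $T$, are identified.
\end{theorem}

\begin{proof}
Let $A^+$ and $A^-$ be the integrals of $\pi(s)e^{-ps}$ over $(0,\infty)$ and $(-\infty,0]$. Let $\kappa$ be a supergradient of $\log\po$ at $0$. After a reflection we may assume that $\kappa\ge0$. The integral $A^-$ converges for $\re p<\kappa$. By Lemma \ref{lem:lc}, wherever they are defined, $A^-$ has no zero with $\re p\le\kappa$ and $A^+$ has none with $\re p\ge\kappa$.

For a second model with the same observed law, the condition on $\varphi$ gives $A^+\tilde A^-=\tilde A^+A^-$ on the imaginary axis without the origin. Define $R=\tilde A^-/A^-$ for $\re p\le0$, $p\neq0$, and $R=\tilde A^+/A^+$ for $\re p>0$.

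We first show that $R$ is analytic at $0$. If $\pi(+\infty)>0$, then $|A^+(p)|\to\infty$ as $p\to0$. Otherwise $\pi$ decays exponentially at $+\infty$, and $A^+$ has a positive limit at $0$. The same alternatives hold for $A^-$. Thus $pR(p)$ is bounded near $0$ and, by Morera's theorem, $R$ has at most a simple pole there. A simple pole is impossible, because $R\ge0$ on both real half-axes.

If $\kappa=0$, Morera's theorem now shows that $R$ is entire. Let $\kappa>0$. Since $A^+>0$ on the positive axis, $RA^-$ continues $\tilde A^-$ analytically along $[0,\kappa)$. The Laplace transform of a nonnegative function is singular at the real point of its line of convergence \citep[Chapter II, Theorem 5b]{widder}. Hence the integral $\tilde A^-$ converges for $\re p<\kappa$, and $R=\tilde A^-/A^-$ is analytic there. There are no poles with $\re p\ge\kappa$, so $R$ is again entire.

As $|p|\to\infty$ in the respective half-planes, $pA^\pm(p)\to\pm\pi(0\pm)\ne0$, while $p\tilde A^\pm(p)$ is bounded. So $R$ is constant, $\tilde\pi=R\pi$ and $\varphi=R\tilde\varphi$. Letting $\omega\to0$ gives $R=1$.
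\end{proof}

\subsection{A bias-corrected estimator}
We return to three classes. Put $r_0=1-r_1-r_2-r_3$. The log-likelihood of $\vartheta=(c,\lambda_1,\lambda_2,\lambda_3,\po,F)$, given the test results and covariates, is
\[
\ell(\vartheta)=\sum_{i=1}^n\Big\{V_i\sum_{k=1}^3D_{ki}\log r_k(Z_i,\W_i)+(1-V_i)\log r_0(Z_i,\W_i)\Big\}.
\]
Let $\widehat\vartheta$ be any measurable choice with $\ell(\widehat\vartheta)\ge\sup_\Theta\ell-1$, in the nonparametric set $\Theta$ defined in Section \ref{sec:3}. Let $\hat\rho_k$ be the corresponding functions in (\ref{eq:r}), and let $\hat\rho_{ki}=\hat\rho_k(Z_i,\W_i)$. We use them in the full imputation formula of \citet{toduc},
\begin{equation}
\widehat\mu=\frac{\sum\I(T_i<T_\ell<T_r)\,\hat\rho_{1i}\hat\rho_{2\ell}\hat\rho_{3r}}{\sum\hat\rho_{1i}\hat\rho_{2\ell}\hat\rho_{3r}},
\label{eq:est}
\end{equation}
where both sums run over triples of distinct indices. No link, bandwidth or model for $g$ has to be chosen.

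\section{Asymptotic behaviour}
\label{sec:3}
Fix $M>1$ and $q\ge1$. We assume (C1), (\ref{eq:pi}) and that, for every $w$,
\begin{enumerate}[(D1)]
\item $\W$ takes values in $[0,1]^d$, $g(z\mid w)\ge M^{-1}\exp(-M|z|^q)$ and $\int g''(z\mid w)^2dz\le M$;
\item $c\in[1/M,M]$ and $\lambda_k(w)\in[1/M,1]$; the function $\po(\cdot,w)$ is continuous and log-concave, is at most $1$, is at least $1/M$ at $0$ and $c$, and has a derivative of total variation at most $M$;
\item $\int\exp(|s|^q/M)\,|\po'(s,w)|\,ds\le M$ and $\int\exp(|u|^q/M)\,F(du\mid w)\le M$;
\item $\lambda_k(w)$, $\po(s,w)$ and $F(u\mid w)$ are Lipschitz in $w$ with constant $M$, for all $s$ and $u$.
\end{enumerate}
The set $\Theta$ consists of all $\vartheta$ satisfying (D2)--(D4). Let $\mathcal{P}$ be the class of laws satisfying all these conditions, with $T$ continuous. For $\gamma>0$, let $\mathcal{P}_\gamma$ be the subclass in which
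\[
|\varphi(\omega\mid w)|\ge\exp\{-M(1+|\omega|^\gamma)\}\qquad\text{for all }\omega,w.
\]
The estimator does not use $\gamma$. From now on, $C$ denotes constants that depend only on $M$, $q$ and $d$.

\begin{theorem}
\label{th:upper}
The estimator (\ref{eq:est}) has the following properties.
\begin{enumerate}[(a)]
\item It is consistent under every law in $\mathcal{P}$.
\item Uniformly over $\mathcal{P}_\gamma$, $\widehat\mu-\mu=O_p\{(\log n)^{-2/\gamma}\}$.
\item There is $b>0$ such that $\widehat\mu-\mu=O_p(n^{-b})$, uniformly over the laws in $\mathcal{P}$ with $|\varphi(\omega\mid w)|\ge M^{-1}(1+|\omega|)^{-M}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first bound the size of the model. For $\vartheta\in\Theta$, each $r_k$ and $\rho_k$ has total variation at most $C$ in $z$, and is Lipschitz in $w$ with constant $C$. Uniformly bounded monotone functions have $L^1(Q)$ bracketing entropy $O(1/\delta)$, uniformly in the probability measure $Q$ \citep[Theorem 2.7.5]{vdv}. Divide $[0,1]^d$ into $O(\delta^{-d})$ cubes of side at most $\delta$. Apply this bound at one point of each cube, with $Q$ the law of $Z$ given that $\W$ lies in the cube. It follows that the $r_k$ and the $\rho_k$ are covered by $\exp(C\delta^{-d-1})$ brackets of $L^1$ size $\delta$.

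Next we use a standard likelihood ratio bound \citep{wong}. Let $t_n=n^{-1/(4d+7)}$. Let $r$ denote the true cell probabilities, and let $\tilde r$ be others with $\E\sum_{k=0}^3|\tilde r_k-r_k|\ge t_n$. Then $\E\sum_k(\tilde r_kr_k)^{1/2}\le1-t_n^2/8$. If $u$ is the upper end of a bracket of size $t_n^4/256$ containing $\tilde r$, the Cauchy--Schwarz inequality gives $\E\sum_k(u_kr_k)^{1/2}\le1-t_n^2/16$. Apply Markov's inequality to the square root of the likelihood ratio, and sum over the brackets. We find that, outside an event of probability at most
\[
\exp\big(1/2+Ct_n^{-4d-4}-nt_n^2/16\big)\longrightarrow0,
\]
the fitted probabilities $\hat r$ are within $t_n$ of $r$ in $L^1$. In that case
\[
\Delta(w)=\sum_{k=1}^3\int|\hat r_k(z,w)-r_k(z,w)|\,g(z\mid w)\,dz\le t_n^{1/2},
\]
except on a set of values of $w$ of probability at most $t_n^{1/2}$.

Let $H_k(t)=\Pr(D_k=1,T\le t)$ and $\widehat H_k(t)=n^{-1}\sum_i\hat\rho_{ki}\I(T_i\le t)$. By the bracketing bound and Hoeffding's inequality, the sample means of the functions $\rho_k(Z,\W)\I(T\le t)$ are within $Ct_n$ of their expectations, for all $t$ and all $\vartheta\in\Theta$, with probability tending to one. Now apply Lemma \ref{lem:stab} for each $w$, with its exponent $\alpha$, and put
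\[
\eta_n(w)^2=\int_{-\Omega}^{\Omega}\min\Big\{1,\frac{(1+|\omega|)t_n^{\alpha/2}}{|\varphi(\omega\mid w)|}\Big\}^2d\omega.
\]
With probability tending to one uniformly over $\mathcal{P}$, for all $\Omega\ge\Omega_0$,
\begin{equation}
\max_k\sup_t|\widehat H_k(t)-H_k(t)|\le C\big\{\Omega^{-2}+\Omega^2\,\E\eta_n(\W)+t_n^{1/2}\big\}.
\label{eq:H}
\end{equation}

The numerator of $\mu$ is the integral of $\I(t_1<t_2<t_3)$ with respect to $dH_1\,dH_2\,dH_3$. In each argument this kernel is the indicator of an interval, so the integral is Lipschitz in the $H_k$ for the supremum norm. Moreover, $\theta_k\ge1/C$ by (D1)--(D3), and omitting repeated indices changes the normalised sums in (\ref{eq:est}) by $O(1/n)$. Hence (\ref{eq:H}) also bounds $|\widehat\mu-\mu|$.

By (D3), $\varphi(\cdot\mid w)$ is analytic, so its zeros are isolated. Thus $\E\eta_n(\W)\to0$ for each fixed $\Omega$, which proves (a). For (b) take $\Omega=(b\log n)^{1/\gamma}$, and for (c) take $\Omega=n^{b/2}$, with $b$ small enough.
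\end{proof}

Logarithmic rates are familiar from deconvolution \citep{fan}. Here one might hope for better, because the targets $\rho_k$ in (\ref{eq:r}) are smoothed by the same kernel as the observed $r_k$. The next result excludes this.

\begin{theorem}
\label{th:lower}
Let $q=1$ and let $M$ be large enough. There is $b>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\bar\mu}\ \sup_{\mathcal{P}_1}\ \Pr\big\{|\bar\mu-\mu|\ge b(\log n)^{-2}\big\}\ge\frac12,
\]
where the infimum is over all estimators. Thus $(\log n)^{-2}$ is the minimax rate over $\mathcal{P}_1$.
\end{theorem}

\begin{proof}
Let $\Lambda$ and $f=\Lambda'$ be the logistic distribution function and density. Take $T$ uniform on $(0,1)$ and $Z$ logistic, independent of $T$. Other covariates play no role. Let $c=4$, $\lambda_k=1$, $N=\lceil2\log n\rceil$ and $\Omega=50N$. With $\pi$, $v$ and $h^+$ from Lemma \ref{lem:low}, consider two laws. Given $T=t$,
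\begin{itemize}
\item[(A)] the verification function is $\pi+tv$, and $-\varepsilon$ has density $f$;
\item[(B)] the verification function is $\pi$, and $-\varepsilon$ has density $f+t\,h^+*f'$.
\end{itemize}
By that lemma both laws belong to $\mathcal{P}_1$, and their cell probabilities differ by at most $Ce^{-N}\le Cn^{-2}$. The total variation distance between the laws of the two observed samples therefore tends to zero.

Under (A), $T$ is independent of $\mathcal{D}$, so $\mu=1/6$. Let $\theta_k$ be the prevalences under (A). Write $b_n=\int h^+$, $c_1=0$, $c_2=4$ and $e_j=\E f(Z-c_j)>0$. Under (B),
\[
\Pr(S>c_j\mid T=t)=\E\Lambda(Z-c_j)+t\,\E(h^+*f)(Z-c_j),
\]
and the coefficient of $t$ is $b_ne_j+O(\Omega^{-3})$. So $T$ has density $1+\beta_k(t-1/2)$ in class $k$, with $\beta_1\sim-b_ne_1/\theta_1$, $\beta_3\sim b_ne_2/\theta_3$ and $\beta_2=O(b_n)$. Direct integration gives
\[
\mu=\frac16+\frac{\beta_3-\beta_1}{24}+O(b_n^2).
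\]
Since $b_n$ is of exact order $\Omega^{-2}$, the two values of $\mu$ differ by more than $2b(\log n)^{-2}$ for some $b>0$ and all large $n$. The usual two-point argument completes the proof.
\end{proof}

\section{Examples}
\label{sec:ex}
\subsection{Standard links}
\citet{to} list the logit, probit, log-log and complementary log-log links for the verification process. Let $G$ be any of the four corresponding distribution functions, and let $\po(s,w)=G\{\beta_0(w)+\beta_1(w)s\}$. Each $G$ has a positive log-concave density, so $\po$ is positive and log-concave in $s$. Theorem \ref{th:three}(a) applies for all values of the coefficients, and the analyst need not know $G$. The same four distributions, used as the link $F$, satisfy the analyticity requirement in (C2$'$). With them, an instrument of bounded range is enough for identification.

For the rates, the logistic and the two extreme value links have $\gamma=1$, and the normal link has $\gamma=2$. If $\beta_0$ and $\beta_1$ are Lipschitz and $\beta_1$ is bounded away from zero, all four verification functions meet the conditions on $\po$ with $q=1$ and $M$ large. The tails of the instrument must then be no lighter than exponential. A normal instrument is allowed, with $q=2$, when the link and the verification function are both of probit type.

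\subsection{Failure of identification}
Common zeros in (\ref{eq:N}) are a real obstruction. In the next result, $w$ is fixed and there may be two or three classes.

\begin{proposition}
\label{pr:fail}
Let $\pi$ have bounded variation and be bounded away from $0$ and $1$. Suppose that, for some $p_0$ with $\re p_0>0$, we have $\int_{c_j}^\infty\pi(s)e^{-p_0s}ds=0$ at every cut point $c_j$. Then there are links $F\ne\tilde F$ and a verification function $\tilde\pi$ of bounded variation such that $(F,\pi)$ and $(\tilde F,\tilde\pi)$ give the same observed law.
\end{proposition}

\begin{proof}
The point $p_0$ is not real. Hence, for $\delta>0$, the function $h(u)=\delta\re(ip_0e^{p_0u})\I(u<0)$ is nonzero, and its integral is zero. For bounded real $a$,
\[
(h*a)(s)=\delta\re\Big\{ip_0e^{p_0s}\int_s^\infty a(u)e^{-p_0u}du\Big\}.
\]
The hypothesis gives $h*(\pi1_{(c_j,\infty)})=(h*\pi)1_{(c_j,\infty)}$. By subtraction, $h*a_k=(h*\pi)1_{I_k}$ for every class. Let $f$ be the Cauchy density. Since $f(s-u)\le2(1+u^2)f(s)$, the function $f+h*f$ is a density for small $\delta$, and it differs from $f$. For small $\delta$, $\tilde\pi=\pi+h*\pi$ also takes values in $[0,1]$. Then $a_k*(f+h*f)=(\tilde\pi1_{I_k})*f$ for every $k$, as required.
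\end{proof}

As an illustration, let $\pi(s)=0.1$ for $s\le0$ and $\pi(s)=0.1\exp\{2\min(s,1)\}$ for $s>0$. One healthy subject in ten is verified, and among the diseased the rate rises with severity to about $0.74$. We have
\[
p\int_0^\infty\pi(s)e^{-ps}ds=0.1\,\frac{2e^{2-p}-p}{2-p},
\]
which vanishes at the nonreal roots of $pe^p=2e^2$. On the curve $p=-y\cot y+iy$, $4.8\le y\le5$, we have $\re p>0$ and $pe^p=-ye^{-y\cot y}/\sin y$. This real number passes from below $8$ to above $22$, so the curve contains a root.

Thus, if the gold standard reports only whether $S>0$, there are links for which the disease probabilities are not identified. By Rouch\'e's theorem, this remains true after any small uniform change in $\pi$ and any small change in the cut point.

Now let the gold standard also divide the diseased subjects at some $c>0$. The first half of (\ref{eq:N}) holds, since its proof in Lemma \ref{lem:lc} uses log-concavity on $[0,\infty)$ only. The second half holds because $L_1(p)=-0.1/p$. So, under (C2), the same verification process is identified for every link and every $c$.

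\section{Conclusion}
\label{sec:concl}
We have allowed verification to depend on a severity that is never observed. The usual instrument condition then fails. Nevertheless, in an ordinal model with one continuous instrument and log-concave verification, the ROC surface is identified without a parametric link or a parametric verification function, given full support or an analytic link.

Two consequences follow for practice. Recording a third ordered class can restore identification that is lost with two. Also, root-$n$ precision is not available over $\mathcal{P}_1$: the proof of Theorem \ref{th:lower} gives a useless test that cannot be told apart from one whose VUS exceeds $1/6$ by a multiple of $(\log n)^{-2}$. Any faster uniform rate must come from further restrictions, such as a parametric model.

The results have limits. Our verification model contains that of \citet{to}, but our disease model is a different one, in which the instrument shifts severity linearly. The rates need an instrument with full support and sufficiently heavy tails, and under (C2$'$) we prove identification only. We have not shown that the rates in Theorem \ref{th:upper} are sharp other than for $\gamma=q=1$; in particular, the probit case is open. Finally, we have not studied the numerical maximisation of the likelihood or the finite sample behaviour of the estimator.

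\appendix
\section{Zeros of the transforms}
\label{app:A}
The factors $\lambda_k$ do not affect the zeros of the $L_k$, so here we take $\pi=\po$.

\begin{lemma}
\label{lem:lc}
Let $\pi$ be bounded, continuous and log-concave, with $\pi(c)>0$. Let $\kappa$ be a supergradient of $\log\pi$ at $c$. Wherever they are defined, $\int_c^\infty\pi(s)e^{-ps}ds$ has no zero with $\re p\ge\kappa$, and $\int_{-\infty}^c\pi(s)e^{-ps}ds$ has none with $\re p\le\kappa$. If also $c>0$ and $\pi(0)>0$, then (\ref{eq:N}) holds.
\end{lemma}

\begin{proof}
Write $p=x+i\omega$ and $y(s)=\pi(s)e^{-xs}$. The function $y$ is continuous and log-concave, and hence locally absolutely continuous. For $\omega=0$ the integrals are positive, so let $\omega\ne0$. Integration by parts gives
\[
i\omega\int_c^\infty\pi(s)e^{-ps}ds=y(c)e^{-i\omega c}+\int_c^\infty y'(s)e^{-i\omega s}ds,
\]
which for $x=0$ is the value of the continuous extension. If $x\ge\kappa$, then $y'\le0$ on $(c,\infty)$. The last integral is then either zero or strictly smaller in modulus than $\int_c^\infty|y'|\le y(c)$. This proves the first claim, and the second follows by reflection.

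If $x<\kappa$, then $y'>0$ on $(0,c)$. In the identity
\[
i\omega L_2(p)=y(0)-y(c)e^{-i\omega c}+\int_0^cy'(s)e^{-i\omega s}ds,
\]
the integral is strictly smaller in modulus than $y(c)-y(0)\le|y(0)-y(c)e^{-i\omega c}|$. So the zeros of $L_2$ lie in $\re p\ge\kappa$, and those of $L_3$ lie in $\re p<\kappa$. This gives the first half of (\ref{eq:N}). The reflection $s\mapsto c-s$ gives the second.
\end{proof}

\begin{lemma}
\label{lem:gen}
Let $\pi$ be positive, absolutely continuous and of bounded variation. Then (\ref{eq:N}) holds for Lebesgue almost every $c>0$.
\end{lemma}

\begin{proof}
Put $B(p)=p\int_0^\infty\pi(s)e^{-ps}ds$ and $L(p,c)=\int_0^c\pi(s)e^{-ps}ds$. A common zero of $L_2$ and $L_3$ satisfies $B(p)=L(p,c)=0$. The function $B$ does not depend on $c$. It is bounded and analytic in the right half-plane, continuous up to the boundary, and not identically zero. Its zeros are therefore countable in the interior and form a null set on the boundary. So its zero set $E$ has length zero.

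Since $\partial L/\partial c=\pi(c)e^{-pc}\ne0$, the implicit function theorem applies to $\re\{e^{p_0c_0}L(p,c)\}$ near any zero $(p_0,c_0)$ of $L$. The zeros of $L$ are thus covered by countably many $C^1$ graphs $c=\psi(p)$, and each $\psi(E)$ is a null set. The left half-plane is treated in the same way, with $pL_1$ in place of $B$.
\end{proof}

When $\pi$ depends on $w$, Fubini's theorem shows that, for almost every $c$, (\ref{eq:N}) holds for almost every $w$.

\section{A stability inequality}
\label{app:B}
Fix $w$. Let $g$ satisfy (D1), and let two parameter values, one marked by a tilde, satisfy (D2) and (D3). Put $\Delta=\sum_{k=1}^3\int|r_k-\tilde r_k|\,g\le2$.

\begin{lemma}
\label{lem:stab}
There are $\alpha\in(0,1)$, $\Omega_0$ and $C$, depending only on $M$ and $q$, such that, for all $\Omega\ge\Omega_0$,
\[
\max_k\Big|\int(\rho_k-\tilde\rho_k)g\Big|\le C(\Omega^{-2}+\Omega^2\eta),\qquad
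\eta^2=\int_{-\Omega}^{\Omega}\min\Big\{1,\frac{(1+|\omega|)\Delta^\alpha}{|\varphi(\omega)|}\Big\}^2d\omega .
\]
\end{lemma}

\begin{proof}
It is enough to treat $k=1$. The case $k=3$ follows on replacing $Z$ by $-Z$, and the two severities by $c-S$ and $\tilde c-\tilde S$. This preserves $|\varphi|$, $\Delta$ and, with a larger $M$, the assumptions. The case $k=2$ follows by subtraction. All $O(\cdot)$ terms below are uniform.

\emph{Step 1: the observed transforms are close.} By (D3), the measures $|dr_k|$ and $r_2(z)dz$, and their counterparts with a tilde, have mass at most $C\exp(-z_0^q/C)$ outside $[-z_0,z_0]$. By (D1), the integral of $|r_k-\tilde r_k|$ over $|z|\le z_0+1$ is at most $C\Delta\exp(Cz_0^q)$. Insert a smooth cutoff between the two intervals, integrate by parts, and take $z_0^q$ to be a small multiple of $\log(2/\Delta)$. For some $\alpha\in(0,1)$ and all $p=i\omega$, we obtain
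\begin{equation}
\sum_{k=1}^3|pL_k\varphi-p\tilde L_k\tilde\varphi|+|L_2\varphi-\tilde L_2\tilde\varphi|\le C\Delta_\omega,\qquad \Delta_\omega=(1+|\omega|)\Delta^\alpha.
\label{eq:obs}
\end{equation}

\emph{Step 2: a B\'ezout identity in each half-plane.} Define
\[
B^+=p\Big(\frac{L_2}{\lambda_2}+\frac{L_3}{\lambda_3}\Big),\qquad B^-=-\frac{pL_1}{\lambda_1},\qquad K^+=L_2,\qquad K^-=e^{Mp}L_2,
\]
where the superscripts refer to the half-planes $\pm\re p\ge0$. Define $\tilde B^\pm$ and $\tilde K^\pm$ from the $\tilde L_k$, keeping the \emph{same} $\lambda_k$. All these functions are bounded by $C$, and
\[
B^+(p)=\po(0)+\int_0^\infty\po'(s)e^{-ps}ds,\qquad B^-(p)=\po(0)-\int_{-\infty}^0\po'(s)e^{-ps}ds .
\]
By (D2) and integration by parts, $K^\pm$ and $\tilde K^\pm$ are $O(1/|p|)$. Also, up to terms $O(1/|p|)$,
\begin{equation}
B^\pm=\po(0),\qquad \tilde B^-=d_0,\qquad \tilde B^+=d_1+d_2e^{-p\tilde c},
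\label{eq:exp}
\end{equation}
for bounded constants $d_0,d_1,d_2$.

We claim that $|B^\pm|+|K^\pm|\ge1/C$ in the closed half-plane. For large $|p|$ this follows from (\ref{eq:exp}). By Helly's theorem and (D3), the admissible $(c,\lambda_1,\lambda_2,\lambda_3,\po)$ form a compact set, under uniform convergence of $\po$ and $L^1$ convergence of $\po'$. The function $|B^\pm|+|K^\pm|$ is jointly continuous in these parameters and $p$. It is positive by Lemma \ref{lem:lc} and because $L_2(0)>0$. The claim follows.

We now use the corona theorem (\citealp{carleson}; \citealp[Chapter VIII]{garnett}). It states that, if $B$ and $K$ are analytic in a half-plane and $1/C\le|B|+|K|\le C$, then $BX+KY=1$ for some analytic $X$ and $Y$, bounded by a constant depending only on $C$. Take such $X^\pm,Y^\pm$, and set
\[
R^\pm=\tilde B^\pm X^\pm+\tilde K^\pm Y^\pm .
\]
These functions are bounded and analytic. By (\ref{eq:obs}), their boundary values satisfy, almost everywhere,
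\begin{equation}
\tilde\varphi(\omega)R^\pm(i\omega)=\varphi(\omega)+O(\Delta_\omega).
\label{eq:R}
\end{equation}

\emph{Step 3: the jump across the imaginary axis is small.} Let $J(\omega)=R^+(i\omega)-R^-(i\omega)$. By (\ref{eq:R}), $|J\tilde\varphi|\le C\Delta_\omega$ and $|\varphi|\le C(|\tilde\varphi|+\Delta_\omega)$. As $J$ is bounded, we get $|J|\le C\min(1,\Delta_\omega/|\varphi|)$. Thus $\|J\|_{L^2[-\Omega,\Omega]}\le C\eta$.

For large $|p|$ we have $X^\pm=(1-K^\pm Y^\pm)/B^\pm=1/\po(0)+O(1/|p|)$. Hence, by (\ref{eq:exp}),
\[
J(\omega)=j_0+j_1e^{-i\omega\tilde c}+O(1/|\omega|)
\]
for some constants $j_0,j_1$. Because $\tilde c\ge1/M$, the squared $L^2[\Omega/2,\Omega]$ norm of $j_0+j_1e^{-i\omega\tilde c}$ is at least $(\Omega/2-2M)(|j_0|^2+|j_1|^2)$. It follows that $|j_0|+|j_1|\le C(\eta+\Omega^{-1})$, and so
\begin{equation}
|J(\omega)|\le C(\eta+\Omega^{-1}),\qquad|\omega|\ge\Omega.
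\label{eq:J}
\end{equation}

\emph{Step 4: an approximate Liouville theorem.} The functions
\[
Q^\pm(p)=\frac{R^\pm(p)-R^+(1)}{p-1}
\]
belong to the Hardy spaces $H^2$ of the two half-planes. These spaces are orthogonal in $L^2$ of the imaginary axis. Therefore $Q^+$ is the orthogonal projection of $Q^+-Q^-=J/(i\omega-1)$, and this projection is given by the Cauchy integral. Write $Q^+(i\omega)=E(\omega)+U(\omega)$, where $E$ and $U$ are the projections of the parts on $|\omega|\le\Omega$ and $|\omega|>\Omega$. Then $\|E\|_2\le C\eta$. For $|\omega|\le\Omega/2$, $U(\omega)$ is a numerical constant times
\[
\int_{|\xi|>\Omega}\frac{J(\xi)\,d\xi}{(i\xi-1)(\xi-\omega)}.
\]
By (\ref{eq:J}), $|U|+|U'|\le C\tau$ on this interval, where $\tau=\eta+\Omega^{-2}$. With $b=R^+(1)-U(0)$, we thus have $R^+(i\omega)=b+(i\omega-1)E(\omega)+O(\tau|\omega|)$. Since $\Delta^\alpha\le C\eta$, (\ref{eq:R}) gives
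\begin{equation}
\varphi-\tilde\varphi=(b-1)\tilde\varphi+O\big\{(1+|\omega|)(|E|+\eta)+\tau|\omega|\big\},\qquad|\omega|\le\Omega/2 .
\label{eq:phi}
\end{equation}
By (D3), both characteristic functions are $1+O(|\omega|)$. Averaging (\ref{eq:phi}) over $|\omega|\le\Omega^{-3}$ yields $|b-1|\le C(\Omega^{-3}+\Omega^{3/2}\eta)$.

\emph{Step 5: conclusion.} Let $\hat g$ be the Fourier transform of $g$. By (D1), $|\hat g|\le1$ and $\int(1+|\omega|)|\hat g|\le C$. The function $\rho_1-\tilde\rho_1$ is almost everywhere the difference of the distribution functions of $\tilde\nu$ and $\nu$. By Parseval's identity,
\[
\Big|\int(\rho_1-\tilde\rho_1)g\Big|\le\int\frac{|\varphi-\tilde\varphi|}{|\omega|}\,|\hat g|\,d\omega .
\]
The regions $|\omega|\le\Omega^{-2}$ and $|\omega|\ge\Omega/2$ each contribute at most $C\Omega^{-2}$. By (\ref{eq:phi}) and the Cauchy--Schwarz inequality, the remaining region contributes at most
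\[
C\big\{(|b-1|+\eta)\log\Omega+\Omega\eta+\tau\big\}\le C(\Omega^{-2}+\Omega^2\eta).\qedhere
\]
\end{proof}

\section{Construction for the lower bound}
\label{app:C}
The idea is to take a function $h$ with almost no low frequencies. Its restriction to $(0,\infty)$ and the negative of its restriction to $(-\infty,0)$ then act in nearly the same way on smooth functions. Near each cut point, we use the one that keeps a class inside its own interval.

\begin{lemma}
\label{lem:low}
In the setting of the proof of Theorem \ref{th:lower}, there are a fixed $\delta>0$ and, for each large $n$, functions $\pi$, $v$ and $h^+$ with the following properties. Laws (A) and (B) belong to $\mathcal{P}_1$, for $q=1$ and all $M$ above an absolute constant. Their cell probabilities differ by at most $Ce^{-N}$. Moreover, $\int h^+\sim\delta\Omega^{-2}$ and $\int|sh^+(s)|ds\le C\Omega^{-3}$.
\end{lemma}

\begin{proof}
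In this proof $C$ denotes absolute constants.

\emph{The kernel.} Let $K(s)=\int_1^2\sin(\omega s)\beta(\omega)d\omega$, where $\beta\ge0$ is a smooth bump supported in $[1,2]$, scaled so that $\int_0^\infty K=\int\beta(\omega)\omega^{-1}d\omega=1$. Then $K$ is an odd Schwartz function. We use a cutoff of a standard kind \citep[Chapter I]{hormander}. Let $\chi$ be the convolution of $1_{[-1/2,1/2]}$, a fixed smooth density on $[-1/8,1/8]$, and $N$ uniform densities on $[-1/(8N),1/(8N)]$. It equals $1$ on $[-1/4,1/4]$, vanishes outside $[-1,1]$, and has two derivatives bounded by $C$. Also $\int_{|\xi|\ge25N}|\hat\chi(\xi)|d\xi\le C(8/25)^N\le Ce^{-N}$. Define
\[
h(s)=\delta\Omega^{-1}K(\Omega s)\chi(s),\qquad h^+=h1_{(0,\infty)},\qquad h^-=h1_{(-\infty,0)}.
\]
The stated properties of $\int h^+$ and $\int|sh^+|$ are immediate, as is $\|h\|_1+\|h'\|_1\le C\delta/\Omega$. The spectrum of $K(\Omega\,\cdot)$ lies in $|\omega|\ge\Omega$, so $|\hat h(\omega)|\le Ce^{-N}$ for $|\omega|\le\Omega/2$. As $|\hat f(\omega)|\le Ce^{-|\omega|}$, we obtain
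\begin{equation}
\|h*f\|_\infty\le Ce^{-N}.
\label{eq:hf}
\end{equation}

\emph{The verification functions.} Let $m(s)=\Omega(1+\Omega|s|)^{-2}\I(|s|\le1)$. Let $\psi$ be the continuously differentiable convex function that vanishes on $[5,\infty)$ and has $\psi''(s)=m(s)+m(s-4)$. Then $\psi\ge0$ and $-4\le\psi'\le0$. Put $\pi=\Lambda e^{-\psi}/2$ and $a_k=\pi1_{I_k}$. Let $\zeta$ be a fixed smooth function, equal to $1$ for $s\le3/2$ and to $0$ for $s\ge5/2$. Define
\[
b^+=\zeta a_2+a_3,\qquad b^-=a_1+(1-\zeta)a_2,\qquad v=h^+*db^+-h^-*db^- .
\]
The supports of $h^+$ and $h^-$ lie in $[0,1]$ and $[-1,0]$. So each term $h^\pm*d(b^\pm1_{I_k})$ vanishes outside the closure of $I_k$, and
\[
v1_{I_k}=h^+*d(b^+1_{I_k})-h^-*d(b^-1_{I_k})=h^+*da_k-h*d(b^-1_{I_k}).
\]
The value of $r_k$ under (B) minus its value under (A) is therefore $t\,d(b^-1_{I_k})*h*f$. By (\ref{eq:hf}), its modulus is at most $Ce^{-N}$.

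\emph{Log-concavity.} We have $db^\pm=\pm\{\pi(0)\delta_0+\pi(4)\delta_4\}+u^\pm(s)ds$, where $\delta_x$ is a unit mass at $x$ and $|u^\pm|\le C$. Hence
\[
v(s)=\pi(0)h(s)+\pi(4)h(s-4)+(h^+*u^+)(s)-(h^-*u^-)(s).
\]
Here $|h|+|h'|\le C\delta$ and $|h''|\le C\delta(1+m)$. Since $h(0)=0$, the second derivatives of $h^\pm$ are measures of mass at most $C\delta$. So $v$ is continuously differentiable, with $|v|+|v'|\le C\delta$ and $|v''|\le C\delta(1+\psi'')$.

On $[-3,7]$ we have $\pi\ge1/C$, $|\pi'|\le C$ and $|\pi''|\le C(1+\psi'')$. Thus, for $0\le t\le1$,
\[
\{\log(\pi+tv)\}''=-f-\psi''+O\{\delta(1+\psi'')\},
\]
which is negative if $\delta$ is small. Outside $[-3,7]$,
\[
\frac{v(s)}{\pi(s)}=\pm\int h^\pm(u)\frac{\pi'(s-u)}{\pi(s)}\,du,
\]
with the sign of $s$. In each tail $\pi$ is $\Lambda$ times an exponential, so the ratio in the integrand is a smooth function of $e^{-|s|}$, also at the value $0$. Its first two derivatives in $s$ are therefore $O(e^{-|s|})$. This gives $\{\log(\pi+tv)\}''=-f+O(\delta e^{-|s|})$, again negative for small $\delta$. Hence $\pi+tv$ is log-concave, with values in $(0,1)$. The same bounds give (D2)--(D4) for the verification functions.

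\emph{The links.} For $|u|\le1$ we have $|f'(s-u)|\le Cf(s)$. So $f+t\,h^+*f'$ lies between $f/2$ and $2f$ for large $n$, and it integrates to one. Its Fourier transform is $\hat f\{1+O(\|h'\|_1)\}$, and $|\hat f(\omega)|\ge e^{-C(1+|\omega|)}$. Its distribution function is linear in $t$, with bounded slope. Thus (D3), (D4) and the bound defining $\mathcal{P}_1$ hold. The logistic density of $Z$ satisfies (D1).
\end{proof}

\end{document}
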